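\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newproof{pf}{Proof}

\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\HA}{\mathbf{F}_{\omega^\omega}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\rec}{\mathrm{rec}}

\begin{document}
\begin{frontmatter}

\title{Model-checking $ATL$ under Imperfect Information and Perfect Recall
is Undecidable with Two Hidden Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model checking alternating-time temporal logic under imperfect information and
perfect recall is undecidable in general, and decidable when all actions are
public. We study structures in which all actions are public except for a bounded
number per play, which are disguised as public ones. With two such hidden moves,
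the problem is undecidable for a fixed $ATL$ safety formula. With one, it is not
multiply recursive for that formula, and it is undecidable for a fixed $ATL^*$
formula. These lower bounds hold for three agents and for alarm structures, where
a member of the team can only wait or end the play by a public alarm. On alarm
structures the bounds are optimal: with one hidden move, $ATL$ model checking is
decidable, and it is $\HA$-complete for the safety formula.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Alternating-time temporal logic ($ATL$) \cite{AHK} describes what teams of agents
can enforce in a concurrent game structure ($CGS$). The formula $\co{A}\theta$
holds if the agents in $A$ have strategies all of whose outcomes satisfy $\theta$.
Under \emph{imperfect information} an agent sees only an equivalence class of the
current state. Under \emph{perfect recall} he may base his action on everything he
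has seen so far.

Dima and \c Tiplea \cite{DT} proved that model checking is undecidable under this
semantics, already for three agents and the formula $\co{1,2}\Box ok$. The
underlying phenomenon goes back to \cite{PR,PnR}. Two features of their proof
suggest that much less is needed. Agent 3 takes a single real decision in a play,
namely when to leave a fixed trunk of the computation tree. Moreover, the winning
strategies are primitive recursive. On the other hand, agents 1 and 2 simulate a
Turing machine by actions which they never show to each other, and a play may
contain infinitely many of these.

Decidable cases found since then include hierarchical information \cite{BMM,BMB}
and recurring common knowledge of the state \cite{BM}. Closest to our work is the
theorem of Belardinelli, Lomuscio, Murano and Rubin \cite{BLMR} that $ATL^*$ model
checking is decidable when \emph{all actions are public}; see \cite{BBDM} for an
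extension. In the other direction, Berwanger and van den Bogaard \cite{BB} obtained
undecidability with only one decision for each member of the team, but their
opponent makes unboundedly many unobserved moves.

In this paper we count the actions that are not public. A \emph{hidden move} is an
action which, when played, looks like some public action. The table gives the
status of model checking for two fixed formulas, with three agents, according to
the number of hidden moves allowed in a play.

\begin{center}
\begin{tabular}{c|l|l}
hidden moves & $\co{1,2}\Box ok$ & $\co{1,2}\Diamond\Box ok$\\ \hline
0 & decidable \cite{BLMR} & decidable \cite{BLMR}\\
1 & $\HA$-hard (Theorem \ref{T2}) & undecidable (Theorem \ref{T2})\\
2 & undecidable (Theorem \ref{T1}) & undecidable (Theorem \ref{T2})
\end{tabular}
\end{center}

Here $\HA$ is the class of hyper-Ackermannian problems \cite{Sch}. A problem hard
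for it is not primitive recursive, and not even multiply recursive. The reason for
the table is that one hidden move gives the opponent a lossy FIFO channel, and two
give him a perfect one.

Our lower bounds need only \emph{alarm structures}. These are turn-based, and a
member of the team can only wait or raise a public alarm which ends the play. One
primitive recursive rule is then an optimal strategy: raise the alarm as soon as
you know that this is safe. For alarm structures with one hidden move and any
number of agents, we also prove that $ATL$ model checking is decidable, with a
matching upper bound for formulas without \emph{until} (Theorem \ref{T3}). Thus the
threshold for undecidability is exactly one hidden move for $ATL^*$, and exactly
two for $ATL$ on alarm structures. For $ATL$ on arbitrary structures with one hidden
move we prove only the lower bound, and leave decidability open.

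The extended abstract \cite{BLMR18} announces decidability for systems with
boundedly many private actions. We have not checked its formal hypotheses against
ours. Our results show that such a bound is not sufficient by itself. They exploit
the fact that the \emph{time} of a hidden move is hidden too. If the agents were
told when hidden moves occur, only boundedly many histories would be compatible
with the public information.

We take from \cite{DT} the idea of a trunk whose side branches are linked by
signals reaching two agents at different times. The optimal strategy is a
knowledge-based program in the style of the muddy children \cite{FHMV}; van der
Meyden \cite{Mey} showed that such programs need not be finite-state. Our decision
procedure applies well-quasi-order methods for lossy channel systems \cite{AJa,FS}
to epistemic models like those of \cite{BKP}.

We use the \emph{de dicto} semantics of \cite{DT}. In the lower bounds, the
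formulas have one modality and every agent recognizes the initial state. These
bounds therefore hold for the \emph{de re} semantics as well.

\section{Alternating-time Temporal Logic}\label{S2}

\paragraph{$ATL$ syntax and semantics}

The formulas of $ATL$ are
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid
\co{A}{\bigcirc}\varphi\mid\co{A}\Box\varphi\mid\co{A}\varphi U\varphi,$$
where $p$ is an atomic proposition and $A$ is a non-empty set of agents. From
$ATL^*$ we need only $\co{A}\Diamond\Box p$, where $\Diamond\Box p$ says that $p$
holds from some point on.

A $CGS$ is a tuple $\cG=(Ag,S,\Pi,\pi,(\sim_i\mid i\in Ag),Act,d,\to)$. It has
agents $Ag=\{1,\ldots,k\}$, finite sets $S$, $\Pi$ and $Act$ of states, propositions
and actions, and a labeling $\pi:S\to 2^\Pi$. Each $\sim_i$ is an equivalence
relation on $S$. The non-empty set $d(i,s)$ of actions available to $i$ at $s$
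depends only on the $\sim_i$-class of $s$. Each tuple $c$ of actions available at
$s$ determines one transition $s\xrightarrow{c}t$.

Two sequences of states are $\sim_i$-equivalent if they have the same length and
are equivalent position by position. A \emph{strategy} for $i$ is a map
$\sigma_i:S^+\to Act$ which selects an action available at the last state and is
constant on $\sim_i$-classes. An \emph{outcome} of $\sigma=(\sigma_i\mid i\in A)$ is
an infinite path on which the agents in $A$ follow their strategies. We write
$(\cG,s)\models\co{A}\theta$ if, for some $\sigma$, all outcomes from $s$ satisfy
$\theta$. The arguments of temporal operators are evaluated at states.

\paragraph{Hidden moves}

A \emph{mask} is a map $\rho:Act\to Act$ with $\rho\circ\rho=\rho$. An action $a$ is
\emph{hidden} if $\rho(a)\neq a$. A transition with action tuple $c$ is hidden if
$c$ contains a hidden action, and its \emph{appearance} is $\rho(c)$, taken
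componentwise. A $CGS$ with a mask \emph{has at most $h$ hidden moves} if:
\begin{itemize}
\item[(H1)] whenever $s\xrightarrow{c}t$, $s'\xrightarrow{c'}t'$, $s\sim_i s'$ and
$t\sim_i t'$ for some agent $i$, we have $\rho(c)=\rho(c')$;
\item[(H2)] no path contains more than $h$ hidden transitions.
\end{itemize}
So every agent sees the appearance of every transition. For $h=0$ this is the
public-action condition of \cite{BLMR}. Note that, by (H1), the two states of a
transition determine its appearance.

\paragraph{Alarm structures}

Call agents $1,\ldots,k-1$ the \emph{watchers}, and agent $k$ the
\emph{environment}. An \emph{alarm structure} is a $CGS$ with a mask satisfying
(H1), whose states are partitioned into $S_1,\ldots,S_k$ so that:
\begin{itemize}
\item at a state of $S_j$, every agent other than $j$ has only the action $idle$;
\item at $s\in S_i$ with $i<k$, watcher $i$ has exactly the actions $idle$ and
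$alarm$;
\item this alarm leads to an \emph{absorbing} state $e(s)$, whose only transition
is a loop on which all agents are idle;
\item $idle$ and $alarm$ are not hidden, and the environment never has $alarm$.
\end{itemize}
For a watcher $i$, the set $S_i$ is a union of $\sim_i$-classes, because it is the
set of states where $alarm$ is available to him. A \emph{history} is a finite path.
A transition or history is \emph{quiet} if it contains no alarm.

\paragraph{Live histories}

Fix an alarm structure, a starting state $s_0$ and a set $A$ of watchers. Fix also a
set $J\subseteq\bigcup_{i\in A}S_i$ of states where an alarm is safe, and a set
$Z\subseteq S$ of states where the goal is already achieved. We define \emph{live}
and \emph{stopped} histories by induction on length:
\begin{itemize}
\item the history $s_0$ is live, unless $s_0\in Z$;
\item a live history $\alpha$ is stopped if it ends in $S_i$ for some $i\in A$, and
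every live $\beta\sim_i\alpha$ ends in $J$;
\item if $\alpha$ is live and not stopped, then each extension of $\alpha$ by a
quiet transition to a state outside $Z$ is live.
\end{itemize}
In particular, a stopped history itself ends in $J$.

The \emph{canonical strategy} $\gamma$ lets $i\in A$ raise the alarm at $\alpha$
exactly when $\alpha$ ends in $S_i$ and every live $\beta\sim_i\alpha$ ends in $J$.
This depends only on the $\sim_i$-class of $\alpha$.

For a strategy $\sigma$ of $A$, a \emph{$\sigma$-history} is a quiet history from
$s_0$ which avoids $Z$ and is a prefix of an outcome of $\sigma$. Call $\sigma$
\emph{careful} if every $\sigma$-history at which it raises an alarm ends in $J$.

\begin{claim}\label{C1}
The $\gamma$-histories are exactly the live histories, and $\gamma$ is careful. If
$\sigma$ is careful, then every live history is a $\sigma$-history.
\end{claim}
\begin{pf}
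At a live history, $\gamma$ raises an alarm exactly when the history is stopped. The
first sentence follows by induction on length.

For the second, let $\alpha t$ be live, and assume that all live histories of the
length of $\alpha$ are $\sigma$-histories. Suppose $\sigma_i(\alpha)=alarm$ for some
$i\in A$. Then $\sigma_i$ raises the alarm at every live $\beta\sim_i\alpha$, so all
of these end in $J$. Hence $\alpha$ is stopped, a contradiction. Therefore
$\alpha t$ is a $\sigma$-history. \qed
\end{pf}

For a formula $\chi$, let $J_\chi$ be the set of states $s\in\bigcup_{i\in A}S_i$
such that $e(s)$ satisfies $\chi$. Let $N_\chi$ be the set of states $s\in S_i$,
with $i$ a watcher outside $A$, such that $e(s)$ does not satisfy $\chi$.

\begin{claim}\label{C2}
The following properties hold at $s_0$.
\begin{enumerate}
\item Take $J=J_\varphi$ and $Z=\emptyset$. Then $\co{A}\Box\varphi$ holds iff no
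live history ends in a state which falsifies $\varphi$ or lies in $N_\varphi$.
\item Take $J=J_\psi$, and let $Z$ be the set of states satisfying $\psi$. Then
$\co{A}\varphi U\psi$ holds iff the live histories have bounded length and none ends
in a state which falsifies $\varphi$ or lies in $N_\psi$.
\item Let $A$ contain all watchers, and take $J=J_p$ and $Z=\emptyset$. Then
$\co{A}\Diamond\Box p$ holds iff no infinite path whose prefixes are all live
falsifies $p$ infinitely often.
\end{enumerate}
\end{claim}
\begin{pf}
In each case, a strategy which is not careful has a losing outcome. By Claim
\ref{C1}, every live history is thus a prefix of an outcome of every winning
strategy. This shows that the conditions are necessary. In (2) we use K\"onig's
lemma: live histories of unbounded length give an outcome which never enters $Z$.

Conversely, an outcome of $\gamma$ has only live prefixes until it enters $Z$ or an
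alarm is raised. An alarm by a member of $A$ is raised in $J$. Under the stated
conditions, an alarm by another watcher is raised outside $N_\varphi$ in (1) and
outside $N_\psi$ in (2). Either alarm therefore leads to an absorbing state
satisfying $\varphi$, $\psi$ or $p$, respectively. So $\gamma$ is winning. \qed
\end{pf}

\begin{remark}
The strategy $\gamma$ is primitive recursive. The proof shows that, for these
objectives, it wins whenever any strategy does.
\end{remark}

\section{Undecidability with Two Hidden Moves}\label{S3}

Our reductions start from channel systems $M=(Q,\Sigma,R,q_0,q_f)$. The finite
alphabet $\Sigma$ is partitioned into the alphabets of some FIFO channels, which are
initially empty. A rule $(q,op,q')\in R$ leads from control state $q$ to $q'$. Its
operation is a write $!a$, a read $?a$, or $nop$. All sequences of rules considered
below are paths from $q_0$ in the control graph.

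Such a sequence is a \emph{perfect run} if each $?a$ finds $a$ at the head of its
channel, and removes it. It is a \emph{lossy run} if each $?a$ finds some $a$ in its
channel, and removes everything up to and including the first one. The usual
definition lets messages vanish at any time. It admits the same sequences of rules,
since postponing losses leaves a superword of each channel content. We use three
known results.
\begin{itemize}
\item[(K1)] It is undecidable whether a system with one channel has a perfect run
reaching $q_f$ \cite{BZ}. (The channel can hold a Turing machine configuration and
be rotated once per step.)
\item[(K2)] Deciding whether some lossy run reaches $q_f$ is $\HA$-complete
\cite{CS,SS}.
\item[(K3)] It is undecidable whether some infinite lossy run visits $q_f$
infinitely often \cite{AJb}.
\end{itemize}
By adding fresh control states and $nop$ rules, we may assume that $q_0\ne q_f$,
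that no rule enters $q_0$, and that every control state has an outgoing rule.

\paragraph{Intuition}

The environment publicly announces a sequence of rules, which need not be a run.
Hidden moves create side branches with the same announcements. A live history can
protect another one: if watcher $i$ cannot tell them apart and an alarm is unsafe in
the first, then the second is not stopped.

With two hidden moves, a side branch can point to the $n$th write and the $j$th
read. We let the branch $(n,j)$ be protected only through $(n-1,j-1)$. Then only the
diagonal survives, and it does so as long as the letters read are the letters
written.

\paragraph{A common frame}

Both reductions have watchers $1,2$ and environment $3$. Each is specified by a
finite set of \emph{modes}, with initial mode $T$, and by a table. For each mode and
rule, the table lists one \emph{ordinary move} and possibly some \emph{hidden
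moves}. A move is a pair $(m',o')$ consisting of a new mode and a set
$o'\subseteq\{1,2\}$ of watchers to be \emph{signalled}. Each reduction also
specifies the set $J$ and a set of \emph{bad} states.

The states are two absorbing states $s_{end}$ and $s_{err}$, and triples
$(\phi,m,o)$. Here $\phi\in Q\cup(R\times\{1,2\})$ is the \emph{phase}, $m$ is a
mode, and $o\subseteq\{1,2\}$. We keep only the states reachable from
$s_{init}=(q_0,T,\emptyset)$. The transitions are as follows.
\begin{itemize}
\item At $(q,m,o)$, the environment chooses a rule $r$ leaving $q$ and a move
$(m',o')$ listed for $m$ and $r$. The next state is $((r,1),m',o')$. The action is
$r$ for the ordinary move. For a hidden move it is $(r,m',o')$, with
$\rho(r,m',o')=r$. The mask fixes all other actions.
\item At $((r,i),m,o)$, called \emph{stage $i$} of $r$, it is the turn of watcher
$i$. His alarm leads to $s_{end}$ if the state is in $J$, and to $s_{err}$
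otherwise. If he is idle, only the phase changes: from $(r,1)$ to $(r,2)$, and from
$(r,2)$ to the target of $r$.
\end{itemize}
Watcher $i$ sees the phase and whether $i\in o$. He also recognizes each absorbing
state. The relation $\sim_3$ is the identity. The proposition $ok$ holds everywhere
except at $s_{err}$ and at the bad states.

The appearance of a transition is determined by the phases or absorbing states at
its two ends, so (H1) holds. We thus have an alarm structure, and $J=J_{ok}$ for
$A=\{1,2\}$. The state $s_{init}$ is the only one with phase $q_0$. Two quiet
histories from $s_{init}$ of equal length are $\sim_i$-equivalent iff they follow
the same rules and signal watcher $i$ at the same positions. By Claim \ref{C2},
\begin{equation}\label{E1}
(\cG,s_{init})\models\co{1,2}\Box ok\quad\text{iff}\quad
\text{no live history ends in a bad state.}
\end{equation}

\paragraph{Construction of the game structure}

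Let $M$ have one channel. We may assume that every sequence of rules begins with a
fixed write, followed by a fixed rule $r_0$ which reads the same letter, and that
$r_0$ never occurs again. We may also assume that every rule entering $q_f$ is a
read. To ensure this, let the old final state write a letter and then read an
arbitrary letter.

The modes are $T$ and the tuples $(\kappa,a,\nu,P)$. Here $\kappa\in\{X,Y\}$ is a
kind, $a\in\Sigma$ is a stored letter, and $\nu\in\{1,2\}$ counts the hidden moves.
The set $P\subseteq\{!,?\}$ lists pending signals for watcher 1.

An ordinary move keeps the mode and signals nobody, with one exception: if the type
of the rule, $!$ or $?$, belongs to $P$, then it is removed from $P$ and watcher 1
is signalled. The hidden moves are:
\begin{center}
\begin{tabular}{l|c|l|l}
mode & operation & new mode & signalled\\ \hline
$T$ & $!a$ & $(X,a,1,\emptyset)$ & $\{1,2\}$\\
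$T$ & $!a$ & $(Y,a,1,\{!\})$ & $\{2\}$\\
$(X,a,1,\emptyset)$ & $?a$ & $(X,a,2,\emptyset)$ & $\{1,2\}$\\
$(Y,a,1,P)$ & $?a$ & $(Y,a,2,P\cup\{?\})$ & $\{2\}$
\end{tabular}
\end{center}
Every path has at most two hidden transitions. Call a state \emph{fresh} if
$\nu=2$ and $2\in o$. This means that the second hidden move was made at the most
recent rule. The set $J$ consists of:
\begin{itemize}
\item the fresh states of kind $X$ at stage 1 of a read other than $r_0$;
\item the fresh states of kind $Y$ at stage 2 of a read.
\end{itemize}
The bad states are the fresh states of kind $X$ with phase $q_f$.

\paragraph{Correctness of the construction}

Fix a sequence of rules, and number its writes and its reads separately. Let
$X(n,j)$ and $Y(n,j)$ be the quiet histories of the two kinds with hidden moves at
write $n$ and read $j$. We keep these names as the histories are extended. Both
exist exactly when write $n$ precedes read $j$ and carries the same letter. Their
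signals are:
\begin{center}
\begin{tabular}{c|l|l}
 & watcher 1 & watcher 2\\ \hline
$X(n,j)$ & write $n$, read $j$ & write $n$, read $j$\\
$Y(n,j)$ & write $n+1$, read $j+1$ & write $n$, read $j$
\end{tabular}
\end{center}
Call $j$ \emph{good} if, for all $l\le j$, write $l$ precedes read $l$ and carries
the same letter.

\begin{claim}\label{C3}
After the two stages of read $j$, the history $X(n,j)$ exists and is live iff $n=j$
and $j$ is good. The same holds for $Y(n,j)$.
\end{claim}
\begin{pf}
Only a history ending in $J$ can be stopped. Hence histories with fewer than two
hidden moves are never stopped. Moreover, $X(n,j)$ can be stopped only at stage 1 of
read $j$, and $Y(n,j)$ only at stage 2 of that read.

At that stage 2, the $\sim_2$-class of $Y(n,j)$ consists of $Y(n,j)$ and $X(n,j)$,
and the latter ends outside $J$. So $Y(n,j)$ survives iff $X(n,j)$ does.

We now use induction on $j$. For $j=1$, only $n=1$ is possible. The history $X(1,1)$
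exists, and it survives because the read is $r_0$.

Let $j>1$ and suppose that $X(n,j)$ exists. At stage 1 of read $j$, the only other
quiet history that can be $\sim_1$-equivalent to it is $Y(n-1,j-1)$, which ends
outside $J$. Thus $X(n,j)$ survives iff $Y(n-1,j-1)$ exists and is live. By
induction, this means that $n=j$ and $j-1$ is good. Together with the existence of
$X(j,j)$, this says that $j$ is good. \qed
\end{pf}

A sequence ending with read $j$ is a perfect run iff $j$ is good. Hence some live
history ends in a bad state iff some perfect run reaches $q_f$. From (\ref{E1}) and
(K1) we obtain:

\begin{thm}\label{T1}
Model checking $\co{1,2}\Box ok$ is undecidable on three-agent alarm structures with
at most two hidden moves.
\end{thm}

\section{Lower Bounds with One Hidden Move}\label{S4}

\paragraph{Intuition}

A side branch can now point to only one write. We represent each message by a
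\emph{cell}, a group of side branches which watcher 2 cannot tell apart. A cell has
a \emph{witness} for its own letter, and a \emph{dependant} for each letter $a$ of
its channel. For watcher 1, the $a$-dependant looks like the witness of the closest
earlier $a$.

When $a$ is read, watcher 1 stops the $a$-dependants which have no live witness.
Watcher 2 then stops their cells. For example, suppose the channel holds $baba$. The
$a$-dependants of cells 3 and 4 are protected by the witness of cell 2, while those
of cells 1 and 2 are unprotected. So $ba$ remains, as a lossy read requires.

\paragraph{Construction of the game structure}

Let $M$ have any number of channels. We use the frame of Section \ref{S3}, with
modes $T$ and $W_a,D_a,\overline W_a,\overline D_a$ for $a\in\Sigma$. A bar records
that watcher 1 has been signalled.

An ordinary move keeps the mode and signals nobody, with one exception: at a write
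$!a$, the modes $W_a$ and $D_a$ become $\overline W_a$ and $\overline D_a$, and
watcher 1 is signalled. Hidden moves exist only in mode $T$ at a write $!b$. They
are
$$(W_b,\{2\}),\qquad(\overline D_b,\{1,2\}),\qquad
(D_a,\{2\})\ \text{ for each $a\neq b$ in the channel of $b$}.$$
Mode $T$ is never re-entered, so every path has at most one hidden transition.

The set $J$ contains only states at the stages of reads. For a read $?a$, these are:
\begin{itemize}
\item at stage 1, the states of mode $\overline D_a$, and those of every unbarred
mode other than $W_a$, including $T$;
\item at stage 2, the states whose mode has its subscript in the channel of $a$,
except for the modes $D_a$ and $\overline D_a$.
\end{itemize}
The bad states are those with phase $q_f$ and mode $T$.

\paragraph{Correctness of the construction}

Fix a sequence of rules $r_1r_2\cdots$. The quiet history along it which stays in
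mode $T$ is the \emph{trunk}. If $r_n$ is a write, the histories with a hidden move
at $r_n$ form \emph{cell $n$}. They are the witness $W(n)$ and the dependants
$D(n,a)$, for $a$ in the channel written.

The $\sim_2$-classes of these histories are the cells and the trunk alone. The
$\sim_1$-classes are as follows.
\begin{itemize}
\item The histories in unbarred modes form one class, which contains the trunk.
\item Each write $r_n$, say of $a$, gives a class $C_n$ of the histories which
signalled watcher 1 at $r_n$. Let $n^-$ be the position of the previous write of
$a$, or $0$ if there is none. Then $C_n$ consists of the $D(n',a)$ with
$n^-<n'\le n$, together with $W(n^-)$ if $n^->0$.
\end{itemize}

\begin{claim}\label{C4}
After the rules $r_1\cdots r_N$ and their stages, the trunk is live iff
$r_1\cdots r_N$ is a lossy run. In that case, the other live histories along these
rules are exactly the members of the cells whose messages are still in the channels.
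\end{claim}
\begin{pf}
We use induction on $N$, the case $N=0$ being clear. If $r_1\cdots r_N$ is not a
lossy run, the trunk is not live and never becomes live again. So assume that it is
one, and consider the next rule. At a write or a $nop$ nothing is stopped, and a
write adds a complete cell.

Let the next rule read $a$. The messages present in the channel of $a$ form a suffix
of those written to it. We examine the two stages.

\emph{Stage 1.} In the class of the trunk, the only history ending outside $J$ is
the witness of the last write of $a$, if there is one. By the suffix property, it is
live iff the channel contains an $a$. If it does not, the trunk is stopped and the
extended sequence is not a lossy run, as claimed. Assume from now on that it does.
Then no history in this class is stopped.

If $r_n$ writes a letter other than $a$, all members of $C_n$ end outside $J$, and
none is stopped. If $r_n$ writes $a$, only the witness in $C_n$ ends outside $J$.
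The live members of $C_n$ are then stopped iff there is no such live witness.

It follows that only $a$-dependants are stopped. A live $D(n',a)$ survives iff the
last $a$ written before position $n'$ exists and is still present. By the suffix
property, this holds iff some $a$ precedes message $n'$ in the channel.

\emph{Stage 2.} The trunk and the cells of other channels end outside $J$, and
survive. In a cell $n'$ of the channel of $a$, only $D(n',a)$ ends outside $J$. So
the whole cell survives if $D(n',a)$ survived stage 1, and is stopped otherwise.

The cells removed are therefore those up to and including the first $a$. \qed
\end{pf}

Bad states occur only on the trunk. By (\ref{E1}), the formula $\co{1,2}\Box ok$
holds at $s_{init}$ iff no lossy run reaches $q_f$. By Claim \ref{C2}(3), the formula
$\co{1,2}\Diamond\Box ok$ holds there iff no infinite lossy run visits $q_f$
infinitely often. The construction takes polynomial time, and $\HA$ is closed under
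complement. Hence (K2) and (K3) give:

\begin{thm}\label{T2}
On three-agent alarm structures with at most one hidden move, model checking
$\co{1,2}\Box ok$ is $\HA$-hard, and model checking $\co{1,2}\Diamond\Box ok$ is
undecidable.
\end{thm}

\section{Decidability for Alarm Structures with One Hidden Move}\label{S5}

Fix an alarm structure with at most one hidden move, and fix $s_0,A,J,Z$ as in
Section \ref{S2}. In view of Claim \ref{C2}, we want to decide two questions. Does
some live history end in a given set of states? Do the live histories have bounded
length?

We need two facts about the (scattered) subword order on a finite alphabet.
\begin{itemize}
\item[(W1)] There is a multiply recursive function $g$ with the following property
\cite{SS,Sch}. Let $v_0,v_1,\ldots$ be words over $p$ letters with $|v_j|\le j+1$,
none of which is a subword of a later one. Then the sequence has at most
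$F_{\omega^\omega}(g(p))$ terms, where $F_{\omega^\omega}$ is the hyper-Ackermann
function.
\item[(W2)] In every infinite sequence of subword-closed languages, some language is
included in a later one.
\end{itemize}
Fact (W2) is standard. Each such language is a finite union of products of factors
$\{\lambda,a\}$ and $\Delta^*$, where $\lambda$ is the empty word and $\Delta$ is a
subalphabet \cite{ACBJ}. All factors contain $\lambda$. It therefore suffices to
apply Higman's lemma \cite{Hig} to lists of factors, and then to lists of products.

\paragraph{Intuition}

A history which has used its hidden move no longer branches. The set of such
histories present at a given moment can only shrink afterwards. It interacts with
the later branches through a bounded interface, so that the interaction can be
written as a word over a finite alphabet. Skipping a step of this interaction can
only leave more of the old histories alive. The possible interactions thus form a
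subword-closed language.

\paragraph{Snapshots}

The \emph{trace} of a quiet history is the sequence of appearances of its
transitions. By (H1), $\sim_i$-equivalent quiet histories have the same trace.

Call a state \emph{closed} if no path from it contains a hidden transition, and
\emph{open} otherwise. Successors of closed states are closed. By (H2), so are the
targets of hidden transitions. A history which starts in a closed state, or ends in
an open one, thus has no hidden transition, and is determined by its first state and
its trace. For closed $s$, let $\run(s,u)$ be the quiet history from $s$ which has
trace $u$ and avoids $Z$, if it exists.

A \emph{snapshot} $K$ is a finite set of \emph{worlds} with the following data. Each
world $w$ has a state $\st(w)\notin Z$, and at most one world has an open state. For
each $i\in A$ there is an equivalence relation $\approx_i$ on worlds, such that
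$w\approx_i w'$ implies $\st(w)\sim_i\st(w')$. A world $w$ is \emph{stopped} in $K$
if $\st(w)\in S_i$ for some $i\in A$, and all $w'\approx_i w$ have $\st(w')\in J$.

For a trace $u$ we define a snapshot $K\cdot u$. Its worlds are certain pairs
$(w,\alpha)$, where $\alpha$ is a quiet history from $\st(w)$ with trace $u$ which
avoids $Z$. The state of $(w,\alpha)$ is the last state of $\alpha$. We put
$(w,\alpha)\approx_i(w',\alpha')$ iff $w\approx_i w'$ and $\alpha\sim_i\alpha'$. For
$u=\lambda$ all such pairs are present. A pair $(w,\alpha t)$ for the trace $uc$ is
present iff $(w,\alpha)$ is present and not stopped in $K\cdot u$.

Up to renaming, $(K\cdot u)\cdot v=K\cdot(uv)$. Let $K_0$ have a single world with
state $s_0$, or no world if $s_0\in Z$. Then $K_0\cdot u$ consists of the live
histories with trace $u$.

\paragraph{Records}

Let $V$ be the set of worlds of $K$ with closed states, and let $w_*$ be the
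remaining world, if any. The \emph{role} of $x\in V$ is the pair
$(\st(x),\{i\in A\mid x\approx_i w_*\})$. If there is no $w_*$, we regard
$x\approx_i w_*$ as false.

A world of $K\cdot u$ is \emph{new} if it has the form $(w_*,\beta)$. Otherwise it is
\emph{old}: it has the form $(x,\run(\st(x),u))$ with $x\in V$, and we identify it
with $x$.

A \emph{record} is a tuple $(z,f,(E_i\mid i\in A),H,D)$. Here $z\in S\cup\{\bot\}$,
$f$ is a partial map on $S$, $E_i\subseteq S\times S$, $H\subseteq A\times S$, and
$D\subseteq S\times 2^A$. The set $\Gamma$ of records is finite, of at most doubly
exponential size. The record of $K$ and $u$ is defined by:
\begin{itemize}
\item $z=\st(w_*)$, or $z=\bot$ if there is no $w_*$;
\item $f(s)$ is the last state of $\run(s,u)$, when this run exists;
\item $(s,s')\in E_i$ iff $\run(s,u)$ and $\run(s',u)$ exist and are
$\sim_i$-equivalent;
\item $(i,s)\in H$ iff $\run(s,u)$ exists and is $\sim_i$-equivalent to $\beta$, for
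some new world $(w_*,\beta)$ of $K\cdot u$ whose state is outside $J$;
\item $D$ is the set of roles of the old worlds of $K\cdot u$.
\end{itemize}
If $u$ has length $n$, write $u_t$ for its prefix of length $t$. Let
$\rec(K,u)=\ell_0\cdots\ell_n$, where $\ell_t$ is the record of $K$ and $u_t$.

Now let $\ell_0\cdots\ell_n$ be any word over $\Gamma$, and index the components of
$\ell_t$ by $t$. The word is \emph{feasible} in $K$ if every $z_t$ equals $\st(w_*)$
(or $\bot$, if there is no $w_*$), and there are sets
$V\supseteq V_0\supseteq\cdots\supseteq V_n$ such that, for all $t$:
\begin{itemize}
\item[(F1)] $f_t(\st(x))$ is defined for all $x\in V_t$, and each element of $D_t$
is the role of some $x\in V_t$;
\item[(F2)] if $t<n$, $x\in V_{t+1}$ and $f_t(\st(x))\in S_i$ with $i\in A$, then at
least one of the following holds:
\begin{itemize}
\item[(a)] $x\approx_i w_*$ and $(i,\st(x))\in H_t$;
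\item[(b)] some $y\in V_t$ has $y\approx_i x$, $(\st(x),\st(y))\in E_{i,t}$ and
$f_t(\st(y))\notin J$.
\end{itemize}
\end{itemize}
Let $L(K)$ consist of $\lambda$ and the feasible words.

\begin{claim}\label{C5}
The following properties hold.
\begin{enumerate}
\item $L(K)$ is subword-closed, and a finite automaton for it is computable from
$K$.
\item $\rec(K,u)\in L(K)$.
\item If $\rec(K,u)\in L(K')$, then every state occurring in $K\cdot u$ occurs in
$K'\cdot u$.
\end{enumerate}
\end{claim}
\begin{pf}
(1) When letters are deleted, delete the corresponding sets $V_t$. Condition (F2) is
preserved, since the next remaining set after $V_t$ is included in $V_{t+1}$. An
automaton whose states are subsets of $V$ can guess the sets and check the
conditions.

(2) Let $V_t$ be the set of old worlds of $K\cdot u_t$. Then (F1) is clear. A world
$x\in V_{t+1}$ was not stopped in $K\cdot u_t$. If its state there is in $S_i$ with
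$i\in A$, it is therefore $\approx_i$-equivalent to a world with state outside $J$.
We get (a) if that world is new, and (b) if it is old.

(3) By feasibility, $K'$ has an open world $w'_*$ iff $K$ has one, and their states
agree. Let $V'_0,\ldots,V'_n$ witness feasibility in $K'$. We prove by induction on
$t$:
\begin{quote}
$(*)$ each $x\in V'_t$ is an old world of $K'\cdot u_t$, and for each new world
$(w_*,\beta)$ of $K\cdot u_t$, the pair $(w'_*,\beta)$ is a world of $K'\cdot u_t$.
\end{quote}
This is clear for $t=0$. Assume it for some $t<n$.

Let $x\in V'_{t+1}$. If its state in $K'\cdot u_t$ lies in $S_i$ with $i\in A$, then
(F2) and $(*)$ provide an $\approx_i$-equivalent world of $K'\cdot u_t$ with state
outside $J$. That world is new in case (a) and old in case (b). So $x$ is not
stopped. By (F1), $\run(\st(x),u_{t+1})$ exists, and hence $x$ belongs to
$K'\cdot u_{t+1}$.

Next let $(w_*,\beta s)$ belong to $K\cdot u_{t+1}$. We must show that
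$(w'_*,\beta)$ is not stopped in $K'\cdot u_t$. We may assume that $\beta$ ends in
$S_i$ with $i\in A$. In $K\cdot u_t$, the world $(w_*,\beta)$ is
$\approx_i$-equivalent to a world with state outside $J$. If that world is new,
$(*)$ provides its copy in $K'\cdot u_t$.

Otherwise it is an old world $x$ with $x\approx_i w_*$ and
$\run(\st(x),u_t)\sim_i\beta$. Its role lies in $D_t$, so some $y\in V'_t$ has the
same role. By $(*)$, $y$ belongs to $K'\cdot u_t$. It has the same run as $x$, and
$y\approx_i w'_*$. Thus $y$ is equivalent there to $(w'_*,\beta)$ and has its state
outside $J$. This completes the induction.

Finally take $t=n$. Each new world of $K\cdot u$ has a copy in $K'\cdot u$. For each
old world, (F1) gives a member of $V'_n$ with the same role, and hence with the same
state after $u$. \qed
\end{pf}

\begin{claim}\label{C6}
If some live history ends in a set $B\subseteq S$, then one does so after fewer than
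$F_{\omega^\omega}(g(|\Gamma|))$ transitions.
\end{claim}
\begin{pf}
Let $c_1\cdots c_n$ be a shortest trace after which $K_0$ has a world with state in
$B$. Put $K_t=K_0\cdot(c_1\cdots c_t)$ and
$$v_j=\rec(K_{n-j},\,c_{n-j+1}\cdots c_n)\qquad(0\le j\le n).$$
Then $|v_j|=j+1$. Suppose that $j<j'$ and $v_j$ is a subword of $v_{j'}$. By Claim
\ref{C5}(1,2), we have $v_j\in L(K_{n-j'})$. By Claim \ref{C5}(3), the shorter trace
$c_1\cdots c_{n-j'}\,c_{n-j+1}\cdots c_n$ also leads to a state in $B$, a
contradiction. So (W1) applies to $v_0,\ldots,v_n$. \qed
\end{pf}

\begin{claim}\label{C7}
It is decidable whether the live histories have bounded length.
\end{claim}
\begin{pf}
Explore the tree of traces. Make $u$ a leaf if $K_0\cdot u$ is empty. Otherwise,
make it a leaf if $L(K_0\cdot u')\subseteq L(K_0\cdot u)$ for some proper prefix
$u'$ of $u$. Both tests are effective by Claim \ref{C5}(1). By (W2) and K\"onig's
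lemma, the explored tree is finite.

If all leaves are of the first kind, the lengths are bounded. Otherwise take a leaf
$u=u'v$ of the second kind, and put $K=K_0\cdot u'$. Then $K\cdot v$ is non-empty
and $L(K)\subseteq L(K\cdot v)$. Whenever $K\cdot v^m$ is non-empty, Claim
\ref{C5}(2,3) shows that $(K\cdot v)\cdot v^m$ is non-empty too. So there are live
histories with trace $u'v^m$ for every $m$. \qed
\end{pf}

We can now evaluate a formula by labeling the states with its subformulas, from the
innermost outwards. For $\co{A}{\bigcirc}\varphi$ only the first action matters, so
the perfect-information algorithm of \cite{AHK} applies.

That algorithm also applies when $A$ contains the environment. Indeed, a
perfect-information strategy for such a team allows at most one quiet history of
each length, and all its other histories end in absorbing states. At time $n$, let
agent $i$ play the action prescribed for that quiet history whenever the current
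state is $\sim_i$-equivalent to its last state. Otherwise let him play a fixed action
chosen for the current $\sim_i$-class. This defines imperfect-information strategies
with the same outcomes.

In the remaining cases $A$ consists of watchers, and Claims \ref{C2}, \ref{C6} and
\ref{C7} decide the formula. If $U$ does not occur, Claim \ref{C7} is not needed. It
then suffices to compute the live histories up to the bound of Claim \ref{C6}. This
takes time elementary in that bound and in the input size, which places the problem
in $\HA$ \cite{Sch}. Together with Theorem \ref{T2}, this proves:

\begin{thm}\label{T3}
On alarm structures with at most one hidden move and any number of agents, $ATL$
model checking is decidable. For formulas without $U$ it is $\HA$-complete, and
hardness holds already for three agents and the formula $\co{1,2}\Box ok$.
\end{thm}

\section{Conclusions}

The undecidability theorem of \cite{DT} survives when the team conceals nothing,
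acts at most once, and has an optimal strategy known in advance. Two disguised
actions of the opponent are enough. A single one already destroys the decidability
of $ATL^*$ with public actions, and rules out every multiply recursive algorithm for
$ATL$.

We do not know whether $ATL$ model checking is decidable on all structures with one
hidden move. Our procedure relies on Claim \ref{C1}, which makes the evolution of
snapshots deterministic. With arbitrary public actions, the team may have
incomparable ways of separating histories, and the argument no longer applies.

\end{document}
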